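# Kronecker Determinantal Point Processes under Matching Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A Determinantal Point Process (DPP) can be sampled efficiently under one partition constraint. Under two, for instance when the sample must be a matching, the problem is NP-hard. We show that a Kronecker product kernel removes this hardness. For a DPP on a grid of $N$ items with kernel $L=L_1\otimes L_2$, we sample under arbitrary capacities on all rows and columns in time polynomial in $N$, the norm of $L$ and the inverse accuracy. For exactly prescribed row and column sums, we approximate the normalization constant in all cases, and we sample in two broad regimes. Sampling does not follow from counting here, because conditioning on an item destroys the Kronecker structure. Instead, we prove rapid mixing through a partial transposition symmetry of the exterior algebra of the grid.

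## 1 Introduction

Determinantal Point Processes (DPPs) are a standard model for selecting diverse subsets. In applications the subset must often respect side constraints, and Kulesza and Taskar [12] asked when such constrained DPPs can be sampled efficiently.

Markov chains handle a cardinality constraint [1], and further constraints when the kernel is nearly diagonal [13]. Celis et al. [5] solved the case of a partition into a constant number of parts and related general partitions to mixed discriminants. Recent algorithms for common bases of two matroids [6, 15] settle the case of one arbitrary partition. In particular, Chen and Liu [6] give a fully polynomial randomized approximation scheme (FPRAS) for mixed discriminants.

Many problems involve two partitions. When items are pairs, such as (user, product) or (reviewer, paper), both sides have limits. Together with the linear independence imposed by the determinant, this gives an intersection of *three* matroids, which is intractable in general.

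Ground sets of pairs are also the natural setting for KronDPP, the model of Mariet and Sra [14] in which the kernel is a Kronecker product. They used this structure to obtain polynomial speed-ups, and suggested that Markov chain samplers should benefit from it too. We show that under two-sided constraints it turns an NP-hard problem into a tractable one.

To state our results, let $\mathcal Y=[n]\times[m]$ and $N=nm$. Let $L=L_1\otimes L_2$, where the sub-kernels $L_1,L_2\succeq0$ have sizes $n$ and $m$. Write $r_i(Y)$ and $s_j(Y)$ for the number of items of $Y\subseteq\mathcal Y$ in row $i$ and in column $j$. The DPP constrained to a family $\mathcal C$ is
$$\mathcal P_{\mathcal C}(Y)=\frac{\det(L_Y)}{Z_{\mathcal C}}\quad(Y\in\mathcal C),\qquad Z_{\mathcal C}=\sum_{Y\in\mathcal C}\det(L_Y).$$
We consider two kinds of constraints:

- *capacities*: $r_i(Y)\le r_i$ and $s_j(Y)\le s_j$ for all $i,j$;
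- *quotas*: $r_i(Y)=r_i$ and $s_j(Y)=s_j$ for all $i,j$, with $k=\sum_i r_i=\sum_j s_j$.

Unit capacities give matchings, and unit quotas give perfect matchings. An *$\varepsilon$-sample* is a random set whose law is within total variation $\varepsilon$ of $\mathcal P_{\mathcal C}$, where we assume $Z_{\mathcal C}>0$. Inputs are rational, and every running time includes a polynomial factor in their bit length.

**Contributions.** We obtain the following algorithms.

1. For all sub-kernels and all capacities, an $\varepsilon$-sample in time $\mathrm{poly}(N,\|L\|_{\rm op},1/\varepsilon)$ (Theorem 3.6).
2. For regular or sparse quotas, including perfect matchings, an $\varepsilon$-sample in time $\mathrm{poly}(N,\kappa,\log(1/\varepsilon))$, where $\kappa$ is the condition number of $L$ (Theorem 3.6).
3. For all sub-kernels and all quotas with $k=\operatorname{rank}L$, an $\varepsilon$-sample in time $\mathrm{poly}(N,\log(1/\varepsilon))$ (Theorem 3.8).
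4. For all sub-kernels and all quotas, an FPRAS for $Z_{\mathcal C}$ (Theorem 4.1).

Unless NP = RP, results 1, 2 and 4 already fail for $D(L_1\otimes L_2)D$ with $D$ diagonal (Theorem 5.1).

For diagonal kernels these are classical problems on matchings and binary matrices [7, 9, 11]. Related nonvanishing questions for symmetrized tensors are studied in [2]. We take from Chen and Liu [6] the plan of softening the constraints, proving a Poincaré inequality by a Bochner argument, and tuning external fields by convex optimization. Deducing mixing from the spectral gap of a Hamiltonian follows Bravyi et al. [3]. The new step is the passage from one partition to two, in Propositions 3.2–3.4 and Theorem 3.7.

## 2 Preliminaries

We write $\|\cdot\|$ for Euclidean and Frobenius norms, and $\{A,B\}=AB+BA$.

Let $\mathcal F$ be the exterior algebra of $\mathbb R^{\mathcal Y}$, with its orthonormal basis indexed by the subsets of $\mathcal Y$. An $N\times N$ matrix $M$ induces an operator $\wedge M$ on $\mathcal F$. Its $(Y,J)$ entry is $\det M_{Y,J}$ if $|Y|=|J|$, and zero otherwise. Let $c(x)^\top$ be exterior multiplication by $x$, and write $c(x)=\sum_e x_ec_e$. Up to sign, $c_e$ deletes item $e$. The following facts are standard.

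**Proposition 2.1.**

(i) $\{c_e,c_f\}=0$ and $\{c_e,c_f^\top\}=\delta_{ef}I$.

(ii) $\wedge(MM')=(\wedge M)(\wedge M')$, $\ \wedge(M^\top)=(\wedge M)^\top$, and $\operatorname{Tr}\wedge M=\det(I+M)$.

(iii) $(\wedge M)c(x)^\top=c(Mx)^\top(\wedge M)$, and $c(x)^\top(\wedge M)c(y)=\frac{d}{dt}\big|_{t=0}\wedge(M+txy^\top)$.

(iv) For a subspace $U$, the common kernel of the $c(x)$ with $x\perp U$ is the exterior algebra of $U$.

The *row algebra* $\mathcal A$ is the span of the operators $\wedge(G\otimes I)$. It is generated by $I$ and the operators
$$E_{ii'}=\sum_j c_{ij}^\top c_{i'j}.$$
Since $E_{ii}$ multiplies $Y$ by $r_i(Y)$, the algebra $\mathcal A$ contains every function of the row counts. The *column algebra* $\mathcal B$ is defined in the same way from the operators $\wedge(I\otimes G)$. Both algebras are closed under transposition, and they commute with each other. We write $\mathcal{AB}$ for the span of their products.

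**Proposition 2.2** (Skew Howe duality [8]). *There is an orthogonal decomposition $\mathcal F=\bigoplus_\lambda\mathcal F_\lambda$ over the partitions $m\ge\lambda_1\ge\dots\ge\lambda_n\ge0$. The space $\mathcal F_\lambda$ is the tensor product of the irreducible $GL_n$-module $V_\lambda$ with the irreducible $GL_m$-module of the conjugate partition. Consequently, $\mathcal{AB}$ consists of all operators that preserve every $\mathcal F_\lambda$.*

Our spectral gaps come from the following notion.

**Definition 2.3.** A family of operators $(d_e)$ has *curvature at least $\gamma$* if $\{d_e,d_f\}=0$ for all $e,f$ and the block matrix $[\{d_e,d_f^\top\}]_{e,f}$ is $\succeq\gamma I$.

If $\gamma\ge0$, the family $(\sum_eG_{ae}d_e)_a$ then has curvature at least $\gamma\,\lambda_{\min}(GG^\top)$.

**Proposition 2.4** (Bochner inequality). *If $(d_e)$ has curvature at least $\gamma$, then every nonzero eigenvalue of $H=\sum_e d_e^\top d_e$ is at least $\gamma$.*

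*Proof.* We have $H^2=\sum_{e,f}d_e^\top\{d_e,d_f^\top\}d_f+\sum_{e,f}(d_fd_e)^\top(d_fd_e)\succeq\gamma H$. ∎

Let $u_1,\dots,u_n$ be positive log-concave sequences on $\{0,\dots,m\}$, and $v_1,\dots,v_m$ positive log-concave sequences on $\{0,\dots,n\}$. Define the diagonal operators
$$T_1=\operatorname{diag}\Big(\prod_iu_i(r_i(Y))^{1/2}\Big)\in\mathcal A,\qquad T_2=\operatorname{diag}\Big(\prod_jv_j(s_j(Y))^{1/2}\Big)\in\mathcal B.$$
Put $w_i(t)=(u_i(t-1)/u_i(t))^{1/2}$ for $1\le t\le m$, with $w_i(0)=w_i(1)$ and $w_i(m+1)=w_i(m)$. By log-concavity, $w_i$ is nondecreasing. With $W_i=w_i(E_{ii})$ we have $T_1c_{ij}T_1^{-1}=c_{ij}W_i$.

**Proposition 2.5** (One partition). *The family $(T_1c_eT_1^{-1})$ has curvature at least $\min_{i,t}w_i(t)^2$, and the family $(T_1c_e^\top T_1^{-1})$ has curvature at least $0$. The analogous statements hold for $T_2$.*

*Proof.* Let $d_e=T_1c_eT_1^{-1}$. These operators anticommute. If $e,f$ lie in different rows, then $\{d_e,d_f^\top\}=0$. If both lie in row $i$, then
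$$\{d_e,d_f^\top\}=\delta_{ef}W_i^2+\big(w_i(E_{ii}+1)^2-W_i^2\big)\,c_ec_f^\top .$$
The factor in parentheses is positive semidefinite and commutes with each $c_ec_f^\top$. Also $[c_ec_f^\top]_{e,f}\succeq0$. This proves the first claim.

For the second, exchange $c_e$ and $c_e^\top$. This preserves Prop. 2.1(i) and replaces $u_i(t)$ by the log-concave sequence $u_i(m-t)$. ∎

## 3 Sampling a constrained KronDPP

We first replace the constraints by log-concave weights, and study
$$\pi(Y)\propto\det(L_Y)\prod_iu_i(r_i(Y))\prod_jv_j(s_j(Y)).\tag{1}$$
Rejection will then restore the hard constraints.

### 3.1 Rapid mixing

Glauber dynamics picks a uniformly random item and resamples its membership given the rest. In this subsection, let $\Theta\ge\max(N,2)$ be such that $[1/\Theta,\Theta]$ contains the eigenvalues of $L_1$ and $L_2$ and all ratios of consecutive terms of the $u_i$ and $v_j$. We write $x\lesssim y$ if $x\le\Theta^{O(1)}y$ with an absolute exponent. Set
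$$\mathcal E(f)=\sum_{|Y\triangle Y'|\le2}\pi(Y)\,(f(Y)-f(Y'))^2.$$
Adding an item multiplies $\det(L_Y)$ by a Schur complement, which lies between the extreme eigenvalues of $L$. One flip therefore changes $\pi$ by a factor of at most $\Theta^4$. It follows that $\mathcal E(f)$ is $\lesssim$ the Dirichlet form of Glauber dynamics, so it suffices to prove $\operatorname{Var}_\pi f\lesssim\mathcal E(f)$.

Let $G_1=L_1^{1/2}$ and $G_2=L_2^{1/2}$, and define
$$R=T_1\wedge(G_1\otimes I)\in\mathcal A,\qquad C=T_2\wedge(I\otimes G_2)\in\mathcal B,\qquad\psi=RC.$$
Scale $u_1$ so that $\|\psi\|=1$. By Cauchy–Binet, row $Y$ of $\psi$ has squared norm $\pi(Y)$. Viewing a function $f$ as a diagonal operator, we get $\|f\psi\|^2=\mathbb E_\pi f^2$ and $\langle f\psi,\psi\rangle=\mathbb E_\pi f$.

Prop. 2.5 does not apply to $T_1T_2$, because each item lies in both a row and a column. However, in $RC^\top=T_1\wedge(G_1\otimes G_2)\,T_2$ the two weights act from opposite sides and can be treated separately. The Kronecker structure lets us pass between $RC$ and $RC^\top$.

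#### 3.1.1 Partial transposition

**Definition 3.1.** The *partial transpose* on $\mathcal{AB}$ is the linear map given by $\Gamma(AB)=AB^\top$ for $A\in\mathcal A$ and $B\in\mathcal B$.

**Proposition 3.2** (Trace identities). *Let $A,A'\in\mathcal A$, $B,B'\in\mathcal B$ and $e\in\mathcal Y$. Then*
$$\operatorname{Tr}(AB)=\operatorname{Tr}(AB^\top),\qquad \operatorname{Tr}(AB\,c_e^\top A'B'\,c_e)=\operatorname{Tr}(AB^\top c_e^\top A'B'^\top c_e).$$
*In particular, $\Gamma$ is a well-defined isometry.*

*Proof.* By multilinearity, we may take $A,A',B,B'$ to be induced by matrices $g,g',h,h'$. Both identities are polynomial in these matrices, so we may assume that they are small.

The first identity reads $\det(I+g\otimes h)=\det(I+g\otimes h^\top)$. It holds because $h$ and $h^\top$ have the same eigenvalues.

For the second, put $M=g\otimes h$, $M'=g'\otimes h'$ and $e=(i,j)$. By Prop. 2.1, the left side equals
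$$\det(I+MM')\,\big[(I+MM')^{-1}M\big]_{ee}=\det(I+gg'\otimes hh')\sum_{t\ge0}(-1)^t\,[(gg')^tg]_{ii}\,[(hh')^th]_{jj}.$$
The word $(hh')^th$ is a palindrome. Transposing $h$ and $h'$ therefore transposes it, which preserves its diagonal. The determinant is also unchanged, since $h^\top h'^\top$ and $hh'$ have the same eigenvalues.

Finally, the first identity and cyclicity of the trace give
$$\langle AB^\top,A'B'^\top\rangle=\operatorname{Tr}(A^\top A'\,BB'^\top)=\operatorname{Tr}(A^\top A'\,B'B^\top)=\langle AB,A'B'\rangle.\qquad∎$$

#### 3.1.2 A local operator with a spectral gap

Let $W_j'\in\mathcal B$ be diagonal with entries $(v_j(s_j(Y)+1)/v_j(s_j(Y)))^{1/2}$, taken to be $1$ when column $j$ is full. For $e=(i,j)$, define
$$\begin{aligned}
p_e&=Rc_eR^{-1}=\sum_{i'}(G_1^{-1})_{ii'}\,c_{i'j}W_{i'},\\
q_e&=C^{-\top}c_eC^\top=\sum_{j'}(G_2)_{jj'}\,W'_{j'}c_{ij'},\\
S_e&=C^{-\top}p_eC^\top=Rq_eR^{-1}=\sum_{i',j'}(G_1^{-1})_{ii'}(G_2)_{jj'}\,W'_{j'}c_{i'j'}W_{i'}.
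\end{aligned}\tag{2}$$
The expansions follow from Prop. 2.1(iii). They give
$$H_1:=\sum_ep_e^\top p_e=\sum_{i,i'}(L_1^{-1})_{ii'}W_iE_{ii'}W_{i'}\in\mathcal A,$$
and likewise $H_2:=\sum_eq_eq_e^\top\in\mathcal B$. For an operator $\chi$ on $\mathcal F$, put
$$\mathcal H\chi=(H_1+H_2)\chi-\sum_e\big(S_e^\top\chi\,c_e+S_e\,\chi\,c_e^\top\big).$$
The map $\mathcal H$ is symmetric for the Frobenius inner product, and $\|\mathcal H\|_{\rm op}\lesssim1$ by (2). It is also *local*: row $Y$ of $\mathcal H\chi$ depends only on the rows $Y'$ of $\chi$ with $|Y\triangle Y'|\le2$.

**Proposition 3.3** (Gap on $\mathcal{AB}$). *We have $\mathcal H\psi=0$. If $\chi\in\mathcal{AB}$ is orthogonal to $\psi$, then $\langle\chi,\mathcal H\chi\rangle\ge\Theta^{-2}\|\chi\|^2$.*

*Proof.* By (2), $S_e^\top\psi c_e=Cp_e^\top p_eR$ and $S_e\psi c_e^\top=Rq_eq_e^\top C$. Summing over $e$ gives $H_1\psi$ and $H_2\psi$ respectively, so $\mathcal H\psi=0$.

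*Step 1: a sum of squares.* For $\chi\in\mathcal{AB}$ and $X=\Gamma\chi$, we claim that
$$\langle\chi,\mathcal H\chi\rangle=\sum_e\|p_eX-Xq_e\|^2.\tag{3}$$
The square terms agree because $\Gamma$ is an isometry, $\Gamma(H_1\chi)=H_1X$ and $\Gamma(H_2\chi)=XH_2$. For the cross terms, Prop. 3.2 gives
$$\begin{aligned}
\langle p_eAB^\top,\,A'B'^\top q_e\rangle
&=\operatorname{Tr}\big((A^\top R^{-\top})(C^\top B)\,c_e^\top\,(R^\top A')(B'^\top C^{-\top})\,c_e\big)\\
&=\operatorname{Tr}\big((A^\top R^{-\top})(B^\top C)\,c_e^\top\,(R^\top A')(C^{-1}B')\,c_e\big)\\
&=\langle S_eAB,\,A'B'c_e\rangle .
\end{aligned}$$
By bilinearity, $\langle p_eX,Xq_e\rangle=\langle S_e\chi,\chi c_e\rangle$. This proves (3).

*Step 2: curvature.* Let $Q=\operatorname{diag}((-1)^{|Y|})$. On the space of all operators on $\mathcal F$, define
$$\ell_eX=p_eX,\qquad\rho_eX=QXQq_e.$$
By Prop. 2.5 and (2), the family $(\ell_e)$ has curvature at least $\Theta^{-2}$.

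Since $Q$ anticommutes with $q_e$, we have
$$\rho_e\rho_fX=-Xq_fq_e,\qquad\{\rho_e,\rho_f^\top\}X=X\{q_e,q_f^\top\}.$$
So the $\rho_e$ anticommute, and for any operators $X_e$,
$$\sum_{e,f}\langle X_e,\{\rho_e,\rho_f^\top\}X_f\rangle=\sum_{e,f}\langle X_e^\top,\{q_e^\top,q_f\}X_f^\top\rangle\ge0.$$
The inequality holds by Prop. 2.5, because the $q_e^\top$ are linear combinations of the $T_2c_f^\top T_2^{-1}$.

Since $Q$ anticommutes with $p_e$, both $\ell_e$ and $\ell_e^\top$ anticommute with $\rho_f$ and $\rho_f^\top$. Hence the family $d_e=\ell_e-\rho_e$ has curvature at least $\Theta^{-2}$.

*Step 3: the kernel.* Call $X$ *graded* if it preserves the cardinality of subsets. Elements of $\mathcal{AB}$ are graded, and $\sum_ed_e^\top d_e$ maps graded operators to graded operators. For graded $X=R\Phi C^\top$,
$$d_eX=p_eX-Xq_e=R(c_e\Phi-\Phi c_e)C^\top.$$
Suppose this vanishes for all $e$. Being graded, $\Phi$ acts as a scalar on the basis vector $\mathcal Y$. That vector generates $\mathcal F$ under the $c_e$, which commute with $\Phi$. So $\Phi$ is scalar.

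The graded kernel is therefore spanned by $RC^\top=\Gamma\psi$. Prop. 2.4 and (3) complete the proof. ∎

The operator $f\psi$ need not lie in $\mathcal{AB}$. The next result will show that it is close to $\mathcal{AB}$ whenever $\mathcal E(f)$ is small. Its proof uses partial traces and is given in Appendix A.

**Proposition 3.4** (Distance to $\mathcal{AB}$). *Every operator $\chi$ on $\mathcal F$ satisfies*
$$\operatorname{dist}(\chi,\mathcal{AB})^2\lesssim\sum_{i,i'}\|RE_{ii'}R^{-1}\chi-\chi E_{ii'}\|^2.$$

**Theorem 3.5** (Rapid mixing). *Glauber dynamics for (1) has spectral gap at least $\Theta^{-O(1)}$. From any starting set, it is within total variation $\varepsilon$ of $\pi$ after $\Theta^{O(1)}\log(2/\varepsilon)$ steps.*

*Proof.* Let $\mathbb E_\pi f=0$ and $\chi=f\psi$. Write $\chi=\chi_0+\chi_1$ with $\chi_0\in\mathcal{AB}$ and $\chi_1\perp\mathcal{AB}$. Since $\psi\in\mathcal{AB}$, we have $\chi_0\perp\psi$.

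The operator $O=RE_{ii'}R^{-1}$ is a linear combination of the $T_1E_{aa'}T_1^{-1}$, with coefficients $\lesssim1$ in absolute value. So its entries are $\lesssim1$ in absolute value, and they vanish unless $|Y\triangle Y'|\le2$. Moreover, $\psi E_{ii'}=O\psi$. Thus
$$O\chi-\chi E_{ii'}=(Of-fO)\psi,$$
and row $Y$ of this operator has norm at most $\sum_{Y'}|O_{YY'}|\,|f(Y')-f(Y)|\sqrt{\pi(Y')}$. Cauchy–Schwarz and Prop. 3.4 give
$$\|\chi_1\|^2\lesssim\mathcal E(f).\tag{4}$$

Next, let $h(Y,Y')=\langle\mathbf 1_Y\psi,\mathcal H(\mathbf 1_{Y'}\psi)\rangle$. This matrix is symmetric, and its rows sum to zero because $\mathcal H\psi=0$. It vanishes unless $|Y\triangle Y'|\le2$, and $|h(Y,Y')|\lesssim\sqrt{\pi(Y)\pi(Y')}$. Therefore
$$\langle\chi,\mathcal H\chi\rangle=-\tfrac12\sum_{Y,Y'}h(Y,Y')\,(f(Y)-f(Y'))^2\lesssim\mathcal E(f).\tag{5}$$

By Prop. 3.3,
$$\Theta^{-2}\|\chi_0\|^2\le\langle\chi_0,\mathcal H\chi_0\rangle\le\langle\chi,\mathcal H\chi\rangle+\|\mathcal H\|_{\rm op}\big(2\|\chi_0\|\|\chi_1\|+\|\chi_1\|^2\big).$$
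The term containing $\|\chi_0\|\|\chi_1\|$ is at most $\frac12\Theta^{-2}\|\chi_0\|^2+2\Theta^2\|\mathcal H\|_{\rm op}^2\|\chi_1\|^2$. With (4) and (5), this gives
$$\operatorname{Var}_\pi f=\|\chi_0\|^2+\|\chi_1\|^2\lesssim\mathcal E(f).$$
The mixing bound follows because Glauber dynamics has nonnegative spectrum and $\min_Y\pi(Y)\ge\Theta^{-O(N)}$. ∎

### 3.2 Algorithm and complexity analysis

Let $\operatorname{viol}(Y)$ be the sum, over all rows and columns, of the distance from the count of $Y$ to its allowed range. For $\eta<1$, the penalty $\eta^{\operatorname{viol}(Y)}$ is a product of log-concave weights as in (1).

> **Algorithm 1** (Constrained KronDPP sampling)
>
> **Input:** sub-kernels with spectra in $[1/K,K]$, constraints $\mathcal C$.
>
> 1. Set $\eta=1/(2(N+1)^3K^6)$.
> 2. Run Glauber dynamics for $\pi(Y)\propto\det(L_Y)\,\eta^{\operatorname{viol}(Y)}$ from $\emptyset$, for the number of steps given by Theorem 3.5.
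> 3. If the resulting set lies in $\mathcal C$, **return** it. Otherwise repeat step 2.

Call quotas *regular* if all $r_i$ are equal and all $s_j$ are equal. Call them *sparse* if $2(\max_ir_i)(\max_js_j)<k$.

**Theorem 3.6** (Complexity). *An $\varepsilon$-sample from $\mathcal P_{\mathcal C}$ can be drawn*

(i) *in time $\mathrm{poly}(N,\|L\|_{\rm op},1/\varepsilon)$, for all $L_1,L_2\succeq0$ and all capacities;*

(ii) *in time $\mathrm{poly}(N,\kappa,\log(1/\varepsilon))$, for all $L_1,L_2\succ0$ and all regular or sparse quotas.*

*Proof.* Suppose first that the spectra lie in $[1/K,K]$ and that
$$\text{every }Y\text{ satisfies }|Y\triangle Y^*|\le3\operatorname{viol}(Y)\text{ for some }Y^*\in\mathcal C.\tag{6}$$
At most $(N+1)^{3t}$ sets lie within distance $3t$ of a given $Y^*$, and each flip changes the determinant by a factor of at most $K^2$. The sets with $\operatorname{viol}(Y)=t$ therefore have total penalized weight at most $2^{-t}Z_{\mathcal C}$. Hence $\pi(\mathcal C)\ge1/2$.

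Conditioned on $\mathcal C$, the law $\pi$ is exactly $\mathcal P_{\mathcal C}$. So $O(\log(1/\varepsilon))$ rounds of Algorithm 1 suffice, and Theorem 3.5 applies with $\Theta=1/\eta$. It remains to reduce both cases to this situation.

(i) Property (6) holds by deleting excess items. Assume $L\ne0$, and move a scalar between the sub-kernels so that both have operator norm at most $K_0=2(1+\|L\|_{\rm op})$. Add $\theta I$ to each, where $\theta=\varepsilon/(12K_0N)$.

The new kernel $L'$ satisfies $L\preceq L'\preceq L+\frac{\varepsilon}{4N}I$, so
$$\det(L_Y)\le\det(L'_Y)\le\sum_{J\subseteq Y}\Big(\frac{\varepsilon}{4N}\Big)^{|Y\setminus J|}\det(L_J).$$
Since $\mathcal C$ is closed under taking subsets, $Z_{\mathcal C}$ grows by a factor of at most $e^{\varepsilon/4}$. No weight decreases, so $\mathcal P_{\mathcal C}$ changes by at most $\varepsilon/4$ in total variation. Now take $K=1/\theta$.

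(ii) The cases $k=0$ and $k=N$ are trivial. Delete the rows and columns with zero quota, which does not increase $\kappa$. Since $|Y|$ is fixed on $\mathcal C$, we may rescale the sub-kernels and take $K=O(\kappa)$. Property (6) is proved in Appendix B. ∎

### 3.3 Subsets of maximal size

When $k=\operatorname{rank}L$, we need no assumption on the conditioning or the quotas. Restrict (1) to sets of size $k$. The *exchange walk* deletes a uniformly random item, and then adds an item (possibly the same one) with probability proportional to $\pi$.

**Theorem 3.7** (Uniform gap). *Let $L_1,L_2\succeq0$ and $k=\operatorname{rank}L\ge1$. Suppose that within each $u_i$ and each $v_j$, the ratios of consecutive terms differ by a factor of at most $\sigma$. Then the exchange walk has spectral gap at least $1/(2k\sigma)$.*

*Proof.* For $a=1,2$, write $L_a=G_aG_a^\top$, where $G_a$ now has full column rank $k_a$ and range $U_a$.

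Multiplying $u_i(t)$ by $x^t$ and row $i$ of $G_1$ by $x^{-1/2}$ leaves $\pi$ unchanged. We may thus assume $1\le w_i^2\le\sigma$, and likewise for the columns.

Let $\psi_0\in\mathcal F$ be the exterior product of the columns of $G_1\otimes G_2$. Let $\psi$ be the unit vector proportional to $T_1T_2\psi_0$, so that $\psi(Y)^2=\pi(Y)$.

Let $x$ range over an orthonormal basis of $U_1^\perp\otimes\mathbb R^m$, and put $d_x=T_1c(x)T_1^{-1}$. If $\Pi$ is the orthogonal projection onto $U_1^\perp$, then
$$H_{\rm row}:=\sum_xd_x^\top d_x=\sum_{i,i'}\Pi_{ii'}W_iE_{ii'}W_{i'}\in\mathcal A.$$
Its nonzero eigenvalues are at least $1$, by Props. 2.4 and 2.5. Define $H_{\rm col}\in\mathcal B$ in the same way. The two operators commute, so the nonzero eigenvalues of their sum are also at least $1$.

The operator $H_{\rm row}$ commutes with $T_2$. By Prop. 2.1(iv), it annihilates $T_1T_2\xi$ exactly when $\xi$ lies in the exterior algebra of $U_1\otimes\mathbb R^m$. The analogous statement holds for $H_{\rm col}$. Both annihilate $T_1T_2\xi$ exactly when $\xi$ lies in the exterior algebra of $U_1\otimes U_2$, whose degree-$k$ part is spanned by $\psi_0$. Hence
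$$\operatorname{Var}_\pi f\le\langle f\psi,(H_{\rm row}+H_{\rm col})f\psi\rangle.$$

Let $|J|=k-1$ and $b\in\mathbb R$. Since $d_x\psi=0$,
$$(d_xf\psi)(J)=\sum_{e=(i,j)\notin J}\pm\,x_e\,w_i(r_i(J)+1)\,(f(J\cup e)-b)\,\psi(J\cup e),$$
where the signs do not depend on $x$. Bessel's inequality gives
$$\langle f\psi,H_{\rm row}f\psi\rangle\le\sigma\sum_J\min_b\sum_{e\notin J}\pi(J\cup e)\,(f(J\cup e)-b)^2.$$
The double sum is $k$ times the Dirichlet form of the exchange walk. The same bound holds for $H_{\rm col}$. ∎

This gap is unaffected by external fields on the rows and columns, so we can tune them until the quotas become likely. Appendix C does this and proves the following.

**Theorem 3.8** (Maximal size). *For all $L_1,L_2\succeq0$ and all quotas with $k=\operatorname{rank}L$ and $Z_{\mathcal C}>0$, an $\varepsilon$-sample can be drawn in time $\mathrm{poly}(N,\log(1/\varepsilon))$.*

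## 4 Normalization

The *mixed discriminant* of $d\times d$ matrices $M_1,\dots,M_d$ is the coefficient of $z_1\cdots z_d$ in $\det(\sum_a z_aM_a)$. It has an FPRAS when the matrices are rational and positive semidefinite [6, Corollary C.13]. Our problem reduces to this one by inverting the column variables.

**Theorem 4.1** (Counting). *For all $L_1,L_2\succeq0$ and all quotas, $Z_{\mathcal C}$ has an FPRAS.*

*Proof.* Write $L_1=GG^\top$, where $G$ is a rational $n\times n'$ matrix with $n'\ge n$ and rows $g_i^\top$. Such a $G$ of polynomial size comes from an $LDL^\top$ factorization: each pivot $a/b=ab/b^2$ is a short sum of rational squares, by the binary expansion of $ab$.

Let $D_x=\operatorname{diag}(x)$ and $D_y=\operatorname{diag}(y)$. Sylvester's identity gives
$$\begin{aligned}
\det\Big(\sum_ix_i\,g_ig_i^\top\otimes L_2+\sum_jy_j\,I_{n'}\otimes e_je_j^\top\Big)
&=\det(D_y)^{n'}\det\big(I+G^\top D_xG\otimes D_y^{-1}L_2\big)\\
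&=\det(D_y)^{n'}\det\big(I+(D_x\otimes D_y^{-1})L\big)\\
&=\sum_Y\det(L_Y)\prod_ix_i^{r_i(Y)}\prod_jy_j^{\,n'-s_j(Y)}.
\end{aligned}$$
All coefficient matrices on the left are positive semidefinite. Repeat them $r_i$ and $n'-s_j$ times respectively. The mixed discriminant of the resulting list is $Z_{\mathcal C}\prod_ir_i!\prod_j(n'-s_j)!$. ∎

## 5 Hardness results

Giving each item its own quality score already destroys tractability.

**Theorem 5.1** (Hardness). *Consider kernels $L=D(L_1\otimes L_2)D$ on the $n\times n$ grid, with $D$ diagonal and the spectrum of $L$ in $[n^{-c},n^{c}]$, for a sufficiently large constant $c$. Unless* NP = RP*, no polynomial-time algorithm draws a $\frac14$-sample under unit capacities, and none does so under unit quotas. Under the same assumption, $Z_{\mathcal C}$ has no FPRAS for unit quotas.*

*Proof.* We reduce from three-dimensional matching with three classes of size $h$, in which each element lies in a bounded number of triples. For some constant $\alpha>0$, it is NP-hard to distinguish instances with $h$ disjoint triples from instances with at most $(1-\alpha)h$ disjoint triples [16].

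For each triple $t=(x,y,z)$, create a path $x,t_1,t_2,t_3,t_4,y$. The rows are the vertices $x,t_2,t_4$, and the columns are the vertices $y,t_1,t_3$. Thus $n=O(h)$. Call $t_2t_3$ a *middle edge of color $z$*.

Give $t_2$ and $t_3$ the unit vector $e_z$, and give every other vertex its own new coordinate vector. Let $A$ and $B$ be the Gram matrices of the rows and of the columns. Let $D$ equal $1$ on path edges and $\theta\in(0,1)$ elsewhere. Put
$$L=\theta^{-1}D\big((A+\theta I)\otimes(B+\theta I)\big)D.$$

For a matching $Y$, let $\nu(Y)$ count the rows not matched along a path edge, plus the middle edges of $Y$ that repeat an earlier color. Suppose $xt_1\in Y$, and both $t_2$ and $t_4$ are matched along path edges. Then $t_2t_3$ and $t_4y$ lie in $Y$. So we can extract at least $h-\nu(Y)$ disjoint triples from $Y$.

Expand $\det(\theta L_Y)$ as a product of Schur complements. Every factor is at most $4$. An item that is not a path edge contributes at most $4\theta^2$. A repeated middle edge contributes at most $(1+\theta)^2-(1+\theta)^{-2}\le6\theta$. Hence
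$$\theta^n\det(L_Y)\le6^n\theta^{\nu(Y)}.$$
There are at most $(n+1)^n$ matchings. Choose $\theta=n^{-O(1)}$ so that $(n+1)^n6^n\theta^{\alpha h}\le\frac14$. The matchings with $\nu(Y)\ge\alpha h$ then have total weight at most $\frac14\theta^{-n}$.

On the other hand, $h$ disjoint triples give a perfect matching $Y$ of path edges with $(A\otimes B)_Y=I$. This matching has $\det(L_Y)\ge\theta^{-n}$.

So $Z_{\mathcal C}$ differs by a factor of at least $4$ between the two kinds of instances. On a positive instance, a $\frac14$-sample yields more than $(1-\alpha)h$ disjoint triples with probability at least $\frac12$. ∎

Theorem 4.1 also has no analogue for three sub-kernels with quotas on all three coordinates, unless NP = RP. Even for identity sub-kernels, deciding whether $Z_{\mathcal C}>0$ is then the NP-complete problem of reconstructing a three-dimensional binary array from its plane sums [4].

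## 6 Conclusion and future work

We showed that KronDPPs can be sampled and normalized under simultaneous row and column constraints, although both tasks are hard for general DPPs. The reason is that the row and column weights lie in commuting algebras, which reduces the analysis to one partition at a time.

For exact quotas, our sampling results are less general than our counting result. When $k<\operatorname{rank}L$, we need regular or sparse quotas, and the running time is polynomial in $\kappa$ rather than $\log\kappa$. We do not know whether these restrictions are necessary.

The exponent in Theorem 3.5 is large, and we have not optimized it. A direct argument in the style of Theorem 3.7 might give a bound of practical use.

## Appendix A: Proof of Prop. 3.4

We construct operators that separate the blocks $\mathcal F_\lambda$ and almost commute with $\chi$. Let $e_{ii'}$ denote the $n\times n$ matrix units. On $\mathbb R^n\otimes\mathcal F$, consider the symmetric operators
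$$\Omega^+=\sum_{i,i'}e_{ii'}\otimes E_{i'i},\qquad\Omega^-=\sum_{i,i'}e_{ii'}\otimes E_{ii'}.$$
For invertible $g$, the first commutes with $g\otimes\wedge(g\otimes I)$, and the second commutes with $g^{-\top}\otimes\wedge(g\otimes I)$.

By Pieri's rule,
$$\mathbb R^n\otimes V_\lambda=\bigoplus_aV_{\lambda+e_a},\qquad(\mathbb R^n)^*\otimes V_\lambda=\bigoplus_aV_{\lambda-e_a},$$
where $a$ ranges over the indices for which the weight is nonincreasing. The quadratic Casimir acts on $V_\lambda$ as $\sum_a\lambda_a(\lambda_a+n+1-2a)$. It follows that $\Omega^+$ acts on $V_{\lambda+e_a}$ as $\lambda_a-a+1$, and $\Omega^-$ acts on $V_{\lambda-e_a}$ as $\lambda_a-a+n$.

Thus each of $\Omega^\pm$ has at most $n+m$ distinct eigenvalues, all integers. Let $\Pi_x^\pm$ be the orthogonal projection for the eigenvalue $x$.

### A.1 Partial traces separate the blocks

Let $z_x^\pm$ be the partial trace of $\Pi_x^\pm$ over $\mathbb R^n$. By Schur's lemma, it acts on $\mathcal F_\lambda$ as a scalar. This scalar is $\dim V_{\lambda\pm e_a}/\dim V_\lambda$ if $x$ is the eigenvalue of a summand $V_{\lambda\pm e_a}$, and zero otherwise.

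A nonzero value is at least $1/n$, because $V_\lambda$ occurs in the tensor product of $V_{\lambda\pm e_a}$ with an $n$-dimensional module.

Split the set $\{\lambda_a-a:a\in[n]\}$ into maximal runs of consecutive integers. The weight $\lambda+e_a$ is nonincreasing exactly when $\lambda_a-a$ is the top of a run. The weight $\lambda-e_a$ is nonincreasing exactly when it is the bottom of a run. These endpoints determine $\lambda$.

So for $\lambda\ne\mu$, some $z_x^\pm$ vanishes on one of $\mathcal F_\lambda,\mathcal F_\mu$ and is at least $1/n$ on the other. By Prop. 2.2, $\operatorname{dist}(\chi,\mathcal{AB})^2$ is the total squared norm of the off-diagonal blocks of $\chi$. Hence
$$\operatorname{dist}(\chi,\mathcal{AB})^2\le n^2\sum_{\pm,x}\|z_x^\pm\chi-\chi z_x^\pm\|^2.\tag{7}$$

### A.2 Conjugated projections are bounded

Fix a sign, and drop it from $\Omega$, $\Pi_x$ and $z_x$. For an operator $M$ on $\mathbb R^n\otimes\mathcal F$, write $\widehat M=(I\otimes R)M(I\otimes R)^{-1}$. Although $R$ may be exponentially ill-conditioned, we claim that $\|\widehat\Pi_x\|_{\rm op}\le\Theta^2$.

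On basis vectors $(i,Y)$, the operator $\Omega$ preserves the vector $r(Y)\pm e_i$. So it commutes with the diagonal operator
$$\bar T(i,Y)=\prod_au_a(r_a(Y)\pm\delta_{ai})^{1/2},$$
where we set $u_a(-1)=u_a(0)$ and $u_a(m+1)=u_a(m)$. The diagonal operator $D=(I\otimes T_1)\bar T^{-1}$ has entries in $[\Theta^{-1/2},\Theta^{1/2}]$.

Since $\Pi_x$ commutes with $\bar T$ and with $G_1^{\pm1}\otimes\wedge(G_1\otimes I)$, we obtain
$$\widehat\Pi_x=(G_1^{\mp1}\otimes I)\,D\,\Pi_x\,D^{-1}\,(G_1^{\pm1}\otimes I).$$
Both $G_1$ and $D$ have condition number at most $\Theta$, which proves the claim.

### A.3 Bounding the commutators

Let $X=I\otimes\chi$ and $\Delta=\widehat\Omega X-X\Omega$. Then $\|\Delta\|^2$ is the sum on the right side of Prop. 3.4. We have
$$\widehat\Pi_x\Delta\Pi_y=(x-y)\,\widehat\Pi_xX\Pi_y,\qquad
\widehat\Pi_xX-X\Pi_x=\sum_{y\ne x}\big(\widehat\Pi_xX\Pi_y-\widehat\Pi_yX\Pi_x\big).$$
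Distinct eigenvalues differ by at least $1$, so
$$\|\widehat\Pi_xX-X\Pi_x\|\le2(n+m)\Theta^2\|\Delta\|.$$
The partial trace of $\widehat\Pi_x$ is $Rz_xR^{-1}=z_x$. Taking a partial trace increases the Frobenius norm by a factor of at most $\sqrt n$. Hence $\|z_x\chi-\chi z_x\|\lesssim\|\Delta\|$, and (7) completes the proof. ∎

## Appendix B: Repairing violated quotas

We prove (6) for feasible, positive quotas with $k<N$ that are regular or sparse. The argument uses alternating paths, as in the study of stable degree sequences [10].

Given $Y$, choose $Y^*\in\mathcal C$ closest to it. Orient the complete bipartite graph on rows and columns by $i\to j$ if $(i,j)\in Y^*$, and by $j\to i$ otherwise.

*Every column $j$ reaches every row $i$ in at most three steps.* This is immediate if $(i,j)\notin Y^*$. Otherwise, we need an item $(i',j')\in Y^*$ with $(i',j)\notin Y^*$ and $(i,j')\notin Y^*$.

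- For regular quotas, take any $i'$ with $(i',j)\notin Y^*$. Since $r_i=r_{i'}$, a suitable $j'$ exists.
- For sparse quotas, the excluded rows $i'$ and columns $j'$ together contain at most $2(\max_ar_a)(\max_bs_b)<k$ items of $Y^*$.

All quotas are positive, so every vertex reaches every other in at most five steps.

View $F=Y\triangle Y^*$ as a set of arcs. Reversing a directed cycle preserves the quotas. By the choice of $Y^*$, at most half of the arcs of any directed cycle therefore lie in $F$. The same holds for closed walks, counted with multiplicity, since they decompose into cycles.

So $F$ is acyclic. It also contains no directed path of length six, since such a path could be closed with at most five further arcs.

An acyclic arc set decomposes into $\frac12\sum_v|\mathrm{outdeg}(v)-\mathrm{indeg}(v)|$ directed paths. For $F$, this number is $\frac12\operatorname{viol}(Y)$. Hence $|F|\le\frac52\operatorname{viol}(Y)$. ∎

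## Appendix C: Proof of Theorem 3.8

### C.1 Choosing the weights

Let $\eta=1/(32N(n+m))$. Consider a row or column of length $M$ with quota $b$. Let $\alpha\in\mathbb R^M$ have $b$ entries equal to $1/\eta$ and all other entries equal to $\eta$. Give this row or column the weight
$$u(t)=\mathsf e_t(\alpha)\Big/\binom Mt,$$
where $\mathsf e_t$ is the elementary symmetric polynomial. We need three properties.

(a) *The sequence $u$ is log-concave, with consecutive ratios in $[\eta,1/\eta]$.* Log-concavity is Newton's inequality. The first and last ratios are the arithmetic and harmonic means of $\alpha$.

(b) *We have $u(b\pm1)\le\eta N\,u(b)$, with $u=0$ outside its range.* Every $(b+1)$-subset contains an entry $\eta$, so $\mathsf e_{b+1}\le\eta(M-b)\mathsf e_b$. Every $(b-1)$-subset omits an entry $1/\eta$, so $\mathsf e_{b-1}\le\eta b\,\mathsf e_b$. Now divide by the binomial coefficients.

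(c) *The map $x^t\mapsto u(t)x^t$ preserves stability.* Here a polynomial is *stable* if it does not vanish when all its variables lie in the open upper half-plane. For a polynomial of degree at most $M$ in $x$, the map evaluates its symmetric multi-affine form at $(\alpha_1x,\dots,\alpha_Mx)$. By the Grace–Walsh–Szegő theorem [17], the symmetric multi-affine form of a stable polynomial is stable.

Let $\delta(Y)\in\mathbb Z^{n+m}$ list the counts of $Y$ minus their quotas. For $z\in\mathbb R^{n+m}$, let $\pi_z(Y)\propto\pi(Y)e^{z\cdot\delta(Y)}$ on sets of size $k$.

By (a) and Theorem 3.7, the exchange walk for $\pi_z$ has gap at least $\eta^2/(2k)$ for every $z$. Its spectrum is nonnegative. Starting from any set of positive weight, found by Gaussian elimination, it thus samples $\pi_z$ to accuracy $\varepsilon$ in time polynomial in the input length, $\|z\|$ and $\log(1/\varepsilon)$.

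### C.2 Correct means make the quotas likely

By Cauchy–Binet,
$$\sum_{|Y|=k}\det(L_Y)\,x^{r(Y)}y^{s(Y)}=\det(G_1^\top D_xG_1)^{k_2}\det(G_2^\top D_yG_2)^{k_1}.$$
This polynomial is stable, because both matrices have positive definite imaginary part when all variables lie in the upper half-plane.

Fix a coordinate $a$ of $\delta$. Apply all the fields $e^z$, and all the weights except the one for $a$. By (c), the result is stable. Setting the other variables to $1$ gives a real-rooted polynomial, by Hurwitz's theorem. Its coefficients are therefore log-concave with no internal zeros.

The law $P$ of $\delta_a$ under $\pi_z$ is obtained by multiplying these coefficients by the remaining weight. It is log-concave with no internal zeros, and $P(0)>0$ because $Z_{\mathcal C}>0$. By (b),
$$P(1)P(-1)\le(\eta N)^2P(0)^2.$$
For at least one choice of sign, we thus have $P(\pm t)\le(\eta N)^t$ for all $t\ge1$. That side contributes at most $4\eta N$ to $\mathbb E|\delta_a|$. Hence $\mathbb E|\delta_a|\le|\mathbb E\delta_a|+8\eta N$, and summing over $a$ gives
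$$\pi_z(\delta\ne0)\le\|\mathbb E_{\pi_z}\delta\|_1+\tfrac14.\tag{8}$$

### C.3 Finding the fields

Let $F(z)=\log\mathbb E_\pi e^{z\cdot\delta}$. Its gradient is $\mathbb E_{\pi_z}\delta$. Its Hessian is at most $4N^2I$, since $\|\delta\|\le2N$. Also $F(0)=0$ and $F\ge\log\pi(\mathcal C)$, and $-\log\pi(\mathcal C)$ is polynomial in the input length.

Let $\tau=1/(4(n+m))$ and start at $z=0$. Repeat the following steps.

1. Use the exchange walk to compute an estimate $\hat g$ with $\|\hat g-\nabla F(z)\|\le\tau/4$.
2. If $\|\hat g\|\le3\tau/4$, stop.
3. Otherwise, replace $z$ by $z-\hat g/(4N^2)$.

Each update decreases $F$ by at least
$$\frac{\hat g\cdot\nabla F(z)-\|\hat g\|^2/2}{4N^2}\ge\frac{\|\hat g\|^2}{24N^2}\ge\frac{\tau^2}{48N^2}.$$
Since $F$ is $2N$-Lipschitz, we can round each $e^{z_a}$ to a rational with inverse-polynomial relative error and lose at most half of this decrease. The number of updates, the norm of $z$ and all bit lengths are therefore polynomial. By Hoeffding's inequality, polynomially many samples make all the estimates accurate except with probability $\varepsilon/2$.

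At termination, $\|\nabla F(z)\|_1\le1/4$, so (8) gives $\pi_z(\mathcal C)\ge1/2$. The weights and fields are constant on $\mathcal C$, so $\pi_z$ conditioned on $\mathcal C$ is $\mathcal P_{\mathcal C}$. Rejection sampling with $O(\log(1/\varepsilon))$ sufficiently accurate runs of the exchange walk then produces an $\varepsilon$-sample. ∎
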